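# The geometry of tonic and chaotic spiking with two slow currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cirillo and Sepulchre obtained rest-spike bistability by adding a slow inward current to the Morris-Lecar model, and described spiking by a one-dimensional singular Poincaré map. We ask what dynamics this map can have, and find that the answer depends on the sign of the slow feedback. If the added current inactivates, every periodic point of the map is a fixed point. If it activates steeply at the peak of the spike, the rescaled map converges to an explicit family that contains the Hassell and Ricker maps. As a consequence, any nondegenerate Morris-Lecar relaxation oscillator can be given a slow inward current, with any prescribed time constant, that produces strange attractors for a positive measure set of applied currents and infinitely many stable cycles for other currents. This holds for all small time-scale ratios outside a countable set, and involves no canards. With a large time constant, the same attractors can coexist with a stable resting state.

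## 1 Introduction

Slow ionic currents are commonly classified by the sign of the feedback they exert on the voltage. Slow positive feedback has been proposed as the source of robust bistability and bursting [4]. Cirillo and Sepulchre [1] studied it in a model with one fast and two slow variables, where spiking is governed in the singular limit by a map $\Pi$ of an interval. Their simulations show a single attracting fixed point, and they do not analyze the map further.

A fixed point of $\Pi$ corresponds to *tonic* spiking, with one spike per period. In this paper we ask whether the spiking state has to be tonic, and whether the sign of the slow feedback has a bearing on this. We prove the following.

1. If both slow currents give negative feedback, all singular relaxation cycles are tonic, whatever the time constants. A corresponding convergence theorem holds for small $\varepsilon>0$, for trajectories that stay over a compact part of the domain of $\Pi$ (Theorem 1).
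2. If the inward current activates steeply at the peak of the spike, $\Pi$ has a limit in closed form. A cross-ratio of four voltages sets the strength of current at which this limit becomes unimodal (Theorem 2).
3. In that regime, suitable parameters give cycles with any number of spikes per period, strange attractors, or infinitely many stable cycles. When the inward current is slow enough, these can coexist with rest (Theorem 3).

The third result applies to the Morris-Lecar parameters of [1], but with a different slow inward current. It does not contradict the simulations reported there.

It is known that a return map folds where the slow flow is tangent to the curve on which jumps land. Deng [2] used this to obtain unimodal maps and period doubling in a food chain. Guckenheimer, Wechselberger and Young [6] derived from it a criterion for chaotic attractors, which they illustrated numerically on a variant of the forced van der Pol oscillator. We use the same mechanism. What is new is that it is established analytically in an autonomous conductance-based model, with the map computed explicitly, and that it is shown to require positive feedback.

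Other accounts of chaotic spiking use two fast variables [18], a reset rule [14], or numerical evidence [5]. Canards can produce complex patterns with negative feedback alone [15], and Theorem 1 does not cover them. Its proof starts from a classical property of planar cooperative systems [16]. The difficulty is that a spiking trajectory switches forever between two such systems.

Section 2 introduces the model and its return maps. Sections 3 and 4 treat negative and positive feedback, and Section 5 concludes. The appendices contain an estimate at the folds and a check of the hypotheses for the parameters of [1].

## 2 The model and its Poincaré map

The model of [1] is

$$
\begin{aligned}
\varepsilon\dot v&=I(v,n,p):=i-c(v)-n(v+1)-p(v-1),\\
\dot n&=S_n(v)-n,\\
\tau\dot p&=S_p(v)-p,
\end{aligned}\tag{1}
$$

where

$$
c(v)=g_l(v-v_l)+S_m(v)(v-1),\qquad S_x(v)=g_x\,\sigma\!\left(\frac{2(v-a_x)}{b_x}\right),\qquad \sigma(\xi)=\frac1{1+e^{-\xi}}.
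$$

The conductances, $\tau$, $b_m$ and $b_n$ are positive, and we take $c(-1)<i<c(1)$. We allow both signs of $b_p$. For $b_p>0$ the slow inward current activates and gives positive feedback, as in [1]. For $b_p<0$ it inactivates and gives negative feedback.

Over $-1<v<1$ the critical manifold $I=0$ is the graph

$$
n=N(v,p)=\frac{i-c(v)+p(1-v)}{1+v},\qquad N_v=\frac{\psi(v)-i-2p}{(1+v)^2},\qquad \psi=c-(1+v)c'.
$$

The function

$$
c''=2S_m'\left[1+\frac{1-v}{b_m}\tanh\frac{v-a_m}{b_m}\right]
$$

has at most one zero in $(-1,1)$. We assume it has one and call it $\bar v$. Since $\psi'=-(1+v)c''$, the function $\psi$ increases up to $\bar v$ and then decreases. We work in the region where $n>0$ and

$$
\max\{\psi(-1),\psi(1)\}<i+2p<\psi(\bar v).\tag{S}
$$

There the critical manifold is S-shaped: $N(\cdot,p)$ has a nondegenerate minimum at $w_l(p)<\bar v$ and a nondegenerate maximum at $w_h(p)>\bar v$. The fold lines $F_l$ and $F_h$ project onto graphs $n=\phi_l(p)$ and $n=\phi_h(p)$, with $\phi_l<\phi_h$ and

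$$
\phi_l'=\frac{1-w_l}{1+w_l}>0,\qquad \phi_h'=\frac{1-w_h}{1+w_h}>0.\tag{2}
$$

The attracting branches are $S_l=\{v<w_l\}$ and $S_h=\{v>w_h\}$. On each of them $v$ is a function of $(n,p)$ with $v_n<0<v_p$, and the reduced flow satisfies

$$
-I_v\,\dot v=-(1+v)\dot n+(1-v)\dot p.\tag{3}
$$

A point of $F_l$ is a *jump point* if the right side of (3) is positive there, and a point of $F_h$ is one if it is negative. At jump points the desingularized flow, obtained by multiplying the reduced vector field by $-I_v$, is transverse to the fold.

A *singular trajectory* follows the reduced flow on $S_l$ or $S_h$ and meets the folds only at jump points. There it passes at once to the other branch, with $(n,p)$ unchanged. We call the arrival a *landing*, and the piece from a landing to the next jump point an *arc*.

Parametrize $F_l$ by $p$. Following a jump point of $F_l$ through two arcs defines the singular Poincaré map $\Pi$, which is smooth on an open set $\mathcal D$. It is the map of [1], based at $F_l$ instead of at the landing curve on $S_l$.

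For $\varepsilon>0$ we count spikes by upward crossings of the plane $v=\bar v$. On this plane we use the coordinates $p$ and $y=n-\phi_l(p)$, and $\Pi_\varepsilon$ denotes the map from one upward crossing to the next. Throughout, *smooth convergence* means uniform convergence of all derivatives on compact sets.

**Proposition 1.** *Let $J\subset\mathcal D$ be compact. For small $\varepsilon$, the map $\Pi_\varepsilon$ is defined on a fixed neighborhood of $J\times\{0\}$, also for nearby values of $i$. As $\varepsilon\to0$ it converges smoothly in $(p,y,i)$ to a map $\Pi_0$ with values in $\{y=0\}$, and $\Pi_0(p,0)=(\Pi(p),0)$.*

Convergence of this kind is due to [6]. Appendix A gives a short proof that includes the dependence on $i$.

## 3 Slow negative feedback

**Theorem 1.** *Let $b_p<0$.*

*(a) Consider a singular trajectory with infinitely many jumps, along which $p$ stays in a compact interval where (S) holds. The values of $p$ at its successive jumps from $F_l$ are eventually monotone. Every periodic point of $\Pi$ is a fixed point, and $\Pi'>0$ there.*

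*(b) For every compact $J\subset\mathcal D$ there are $\varepsilon_0,y_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every forward orbit of $\Pi_\varepsilon$ contained in $J\times[-y_0,y_0]$ converges to a fixed point.*

We do not claim that $\Pi$ is monotone on all of $\mathcal D$. The proof shows that a trajectory can make only finitely many of the landings at which monotonicity might fail.

### 3.1 Invariant quadrants

In the coordinates $(n,p)$, the off-diagonal entries of the Jacobian of the reduced flow are $S_n'v_p$ and $S_p'v_n/\tau$. Both are positive. The velocity solves the variational equation and does not vanish on an arc, so we have:

**(C)** *If $\dot n,\dot p\ge0$ at a point of an arc, then $\dot n,\dot p>0$ at all later interior points of that arc. The same holds with both signs reversed.*

To extend this across jumps, call a point $X_0=(v_0,n_0,p_0)$ *outer* if it lies on $S_l$ with $n_0\ge\phi_h(p_0)$, or on $S_h$ with $n_0\le\phi_l(p_0)$. In both cases

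$$
(v-v_0)\,I(v,n_0,p_0)\le0\qquad\text{for } -1<v<1.\tag{4}
$$

**Lemma 1.** *Let $X_0$ be an outer point of an arc, with $\dot n,\dot p\ge0$ at $X_0$, and let $Q=\{n\ge n_0,\ p\ge p_0\}$. Any singular trajectory that meets $Q$ lies in the interior of $Q$ at all later times. If $\dot n,\dot p\le0$ at $X_0$, the same holds for $Q=\{n\le n_0,\ p\le p_0\}$.*

*Proof.* We treat the first case; the second is symmetric. Let $(v,n,p)$ be on the critical manifold.

If $n=n_0$ and $p>p_0$, then $I(v,n_0,p_0)<0$. By (4), $v>v_0$, and so $\dot n>S_n(v_0)-n_0\ge0$. If $p=p_0$ and $n>n_0$, then $v<v_0$ in the same way, and $\tau\dot p>S_p(v_0)-p_0\ge0$. Thus on both branches the flow points strictly inward along the two sides of $Q$.

Above the corner of $Q$ lie $X_0$ and possibly one fold point, which jumps to $X_0$. From $X_0$ the trajectory enters the interior, by (C). To reach the corner from the interior, a trajectory would have to arrive with $\dot n\le0$ and $\dot p\le0$. This fails at $X_0$. It also fails at the fold point, where $\dot n>0$ if $v>v_0$ and $\dot p>0$ if $v<v_0$. ∎

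Call a landing on $S_l$ *direct* if $\dot n<0<\dot p$ there, and a landing on $S_h$ direct if $\dot p<0<\dot n$. In the next lemma all arcs have $p$ in a fixed compact interval where (S) holds.

**Lemma 2.** *There is $d>0$ with the following property. An arc whose landing is not direct contains a point $X_0$ as in Lemma 1, and one of the functions $\ell\in\{\pm n,\pm p\}$ satisfies:*

- *$\ell\ge\ell(X_0)$ on the quadrant $Q$ of $X_0$;*
- *$\ell\le\ell(X_0)-d$ somewhere on any arc that immediately precedes the given one.*

*Proof.* Suppose the arc is on $S_l$. For $S_h$ all signs are reversed.

If $\dot n\dot p\ge0$ at the landing, let $X_0$ be the landing point. Otherwise $\dot p<0<\dot n$ there. As long as these signs persist, $n-\phi_h(p)$ increases from zero by (2), so the arc cannot end. Let $X_0$ be the first point where $\dot n\dot p=0$. In both cases $X_0$ is outer.

Take $\ell=n$ if $\dot n,\dot p\ge0$ at $X_0$, and $\ell=-p$ otherwise. The first property holds, and $\dot\ell\ge0$ between the landing and $X_0$.

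By (1), $\dot\ell$ is a function of $(v,n,p)$ whose $v$-derivative has a positive lower bound. The landing voltage is uniformly below $\bar v$. Hence $\dot\ell(\bar v,n,p)\ge2\kappa$ at the time of the jump, for a uniform $\kappa>0$. On the preceding arc $v>\bar v$, and so $\dot\ell\ge\dot\ell(\bar v,n,p)$.

The speed of $(n,p)$ is bounded, and every arc joins the disjoint graphs of $\phi_l$ and $\phi_h$. There is therefore a uniform $t_0>0$ such that the preceding arc lasts at least $t_0$, with $\dot\ell\ge\kappa$ during its last $t_0$ units of time. Take $d=\kappa t_0$. ∎

### 3.2 Order of the jumps

**Lemma 3.** *Two arcs on the same branch, with direct landings at $p_1<p_2$, end at values $p_1'<p_2'$.*

*Proof.* Consider $S_l$, projected to the $(n,p)$-plane, and attach to the $j$th arc the ray $H_j=\{(n,p_j):n\ge\phi_h(p_j)\}$. Along $H_j$ the voltage decreases as $n$ increases, so $\dot n<0<\dot p$ on the whole ray.

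No arc can meet $H_j$ at a positive time. If it did, (C) would give $\dot n<0<\dot p$ at all earlier times. Then $n-\phi_h(p)$ would have decreased strictly from zero, whereas it is nonnegative on $H_j$.

In particular, neither arc passes through the initial point of the other. By uniqueness for the desingularized flow, the arcs are disjoint. Together with their rays they form two disjoint simple curves that run from $n=+\infty$ to the boundary of $\{n\ge\phi_l(p)\}$. Their endpoints are therefore in the same order as the rays.

On $S_h$ the same argument applies with the rays $n\le\phi_l(p_j)$, whose parts in $n\le0$ are never visited. ∎

*Proof of Theorem 1(a).* Consider two non-direct landings of the trajectory on the same branch and with the same function $\ell$, and let $X_0$ and $X_0'$ be their outer points, in order of time. The arc preceding the second landing lies in the quadrant of $X_0$, by Lemma 1. Lemma 2 then gives $\ell(X_0')\ge\ell(X_0)+d$. Since $n$ and $p$ are bounded, only finitely many landings are not direct.

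Let $\mathcal D_+\subset\mathcal D$ be the open set of points whose next two landings are direct. By Lemma 3, $\Pi$ is strictly increasing on $\mathcal D_+$, also between different components. The orbit eventually stays in $\mathcal D_+$, so it is eventually monotone. A periodic orbit therefore consists of a single point of $\mathcal D_+$.

By (2), direct landings are transverse to the landing curves. Hence $\Pi$ is a local diffeomorphism on $\mathcal D_+$, and $\Pi'>0$ there. ∎

### 3.3 Persistence

*Proof of Theorem 1(b).* Let $\mathcal R$ be the compact set of points that lie, for every $\delta>0$, on a closed $\delta$-pseudo-orbit of $\Pi$ in $J$. We first show that $\mathcal R\subset\mathcal D_+$.

Suppose $p\in\mathcal R$ is followed by a non-direct landing within two jumps, and let $Q$ be the associated quadrant. We regard $J$ as a subset of $F_l$. By Lemma 1, $\Pi$ maps the compact set $\{p\}\cup(J\cap Q)$ into the interior of $Q$. Sufficiently fine closed pseudo-orbits through $p$ therefore lie in $Q$. Passing to the limit gives $p=\Pi(p^-)$ with $p^-\in J\cap Q$. The trajectory from $p^-$ stays in $Q$ and contains an arc immediately preceding the non-direct landing. This contradicts Lemma 2.

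Choose a neighborhood $J'\subset\mathcal D_+$ of $\mathcal R$ that is a finite union of compact intervals. The accumulation points of an infinite $\delta$-pseudo-orbit in $J$ lie on closed $2\delta$-pseudo-orbits. By compactness, such a pseudo-orbit eventually stays in $J'$ if $\delta$ is small. By Proposition 1 this applies to the $p$-coordinates of an orbit of $\Pi_\varepsilon$ in $J\times[-y_0,y_0]$. After one step, the $y$-coordinates of that orbit are $o(1)$ as $\varepsilon\to0$.

The difference quotients of $\Pi$ on $J'$ have a positive lower bound. Hence the increments $(\Delta p_j,\Delta y_j)$ between consecutive points of the orbit eventually satisfy

$$
\Delta p_{j+1}=\alpha_j\Delta p_j+\beta_j\Delta y_j,\qquad |\Delta y_{j+1}|\le o(1)\,\bigl(|\Delta p_j|+|\Delta y_j|\bigr),
$$

with $\alpha_j\ge\kappa>0$ and $|\beta_j|\le C$ uniformly.

For small $\varepsilon$, the cone $|\Delta y|\le(\kappa/2C)|\Delta p|$ is invariant, and in it the sign of $\Delta p$ is preserved. If the increments enter the cone, then $p_j$ is eventually monotone and the increments are summable. If they never do, then $|\Delta y_j|$ decays geometrically, and so does $|\Delta p_j|$. In both cases the orbit converges, and its limit is a fixed point. ∎

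## 4 Slow positive feedback

We now fix $c$ and $S_n$, that is, the Morris-Lecar part of (1). Call a pair $(i_*,p_*)$ with $p_*\ge0$ *oscillatory* if (S) holds and

$$
S_n(w_l)<\phi_l,\qquad S_n(w_h)>\phi_h.\tag{5}
$$

With $p$ frozen at $p_*$, the planar system then has a nondegenerate singular relaxation cycle. On it $\dot n<0$ along $S_l$ and $\dot n>0$ along $S_h$, endpoints included. For $p_*=0$ this is an ordinary Morris-Lecar relaxation oscillation.

Let $T$ be the period of the cycle. Its upward jump takes place at $n=n_*$ and goes from the onset voltage $v_1$ to the peak voltage $v_2$. The cross-ratio of these voltages with the reversal potentials $\pm1$ is

$$
\chi=\frac{(1+v_2)(1-v_1)}{(1-v_2)(1+v_1)}>1.
$$

The function $I$ depends on $(i,n,p)$ only through $n-i/2$ and $p+i/2$. The landing voltage on $S_h$ is therefore a function of $p+i/2$. Differentiating $I=0$ and using (2), its derivative at the reference cycle is $-\beta$, where

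$$
\beta=\frac{(1-v_2)(\chi-1)}{-I_v(v_2,n_*,p_*)}>0.\tag{6}
$$

So more inward conductance *lowers* the next peak. A current that is activated by the peak then acts against its own activation in the next spike, and this is what folds the map.

### 4.1 The limit map

Let $\gamma>0$ be fixed and $\eta>0$ small. Set

$$
a_p=v_2,\qquad b_p=2\eta,\qquad g_p=\gamma\tau,
$$

and replace $p$ by the coordinate $x$ defined by

$$
p+\frac i2=p_*+\frac{i_*}2-\frac{\eta x}{\beta}.
$$

We consider two regimes. In each, $\theta$ is an affine parameter for the applied current.

**(A)** Here $p_*=0$, $\tau>0$ is fixed, and $i=i_*-2\eta\theta/\beta$ with $\theta\in\mathbb R$. Put

$$
\lambda=e^{-T/\tau},\qquad \mu=(1-\lambda)\theta,\qquad n_0=n_*.
$$

**(B)** Here $p_*>0$, $\tau=\tau_0/\eta$ with $\tau_0>0$ fixed, and $i=i_*-2\theta$ with $|\theta|$ small. The pair $(i_*-2\theta,\,p_*+\theta)$ is oscillatory, with the same $v_1$, $v_2$ and $\beta$, and with a period $T(\theta)$. Put

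$$
\lambda=1,\qquad \mu=\frac{\beta(p_*+\theta)T(\theta)}{\tau_0},\qquad n_0=n_*-\theta.
$$

In both regimes, the strength of the inward current relative to the outward one is measured by

$$
\rho=\frac{\gamma(1-v_2)}{(1+v_2)(S_n(v_2)-n_0)}.
$$

**Theorem 2.** *In either regime, $\Pi$ is defined on any given compact subset of $\{(x,\theta):\rho\sigma(x)<1\}$ once $\eta$ is small. As $\eta\to0$ it converges smoothly in $(x,\theta)$ to*

$$
f(x)=\mu+\lambda h(x),\qquad h(x)=x-(\chi-1)\int_{-\infty}^x\frac{\rho\sigma(\xi)}{1-\rho\sigma(\xi)}\,d\xi.\tag{7}
$$

*Proof.* Put $\xi=(v-v_2)/\eta$. By (3), the reduced flow in the coordinates $(v,x)$ is

$$
G\dot v=-B+(1-v)\gamma\sigma(\xi),\qquad \dot x=-\frac{\beta\gamma}{\eta}\sigma(\xi)+\Lambda,
$$

where $G=-I_v$,

$$
B=(1+v)\bigl(S_n(v)-N(v,p)\bigr)+\frac{\eta(1-v)\Lambda}{\beta},
$$

and $\Lambda=\beta p/(\eta\tau)$. Explicitly,

$$
\Lambda=\frac{\theta-x}{\tau}\ \text{ in (A)},\qquad \Lambda=\frac{\beta(p_*+\theta)-\eta x}{\tau_0}\ \text{ in (B)}.
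$$

The functions $G$, $B$ and $\Lambda$ are smooth in $(v,x,\theta,\eta)$ up to $\eta=0$. At $\eta=0$, the functions $G$ and $B$ do not depend on $x$, and $G\dot v=-B$ describes the planar cycle. By (5), $B>0$ on its upper arc and $B<0$ on its lower arc. By (6), the jump from $x$ lands at a value $\xi_0=x+O(\eta)$, which is smooth in $(x,\eta)$.

Fix a small $\delta>0$. For $-\delta/\eta\le\xi\le\xi_0$ the orbit satisfies

$$
\frac{dx}{d\xi}=G\,\frac{\beta\gamma\sigma(\xi)-\eta\Lambda}{B-(1-v)\gamma\sigma(\xi)}.\tag{8}
$$

Here $\rho\sigma(\xi)\le\rho\sigma(\xi_0)$ is uniformly less than one. So the denominator has a positive lower bound when $x$ is bounded and $\delta,\eta$ are small.

The right side of (8) and its derivatives in $(x,\theta)$ are $O(\sigma(\xi)+\eta)$. This bound has a uniformly bounded integral over the interval. Gronwall's inequality, applied to (8) and its variational equations, bounds the transition map to $v=v_2-\delta$ and each of its derivatives uniformly in $\eta$.

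For fixed $\xi$, (6) shows that the right side of (8) tends to $(\chi-1)\rho\sigma/(1-\rho\sigma)$. The term containing $\eta\Lambda$ contributes $O(\delta)$ in total. By dominated convergence, the transition map is $h(x)+O(\delta)+o(1)$.

On the rest of the cycle $v\le v_2-\delta$, and $\sigma(\xi)/\eta$ tends to zero with all its derivatives in $v$. The desingularized vector field therefore converges smoothly to $v'=-B$, $x'=G\Lambda$, which is transverse to both folds. The remaining part of the return map converges smoothly to the flow of $\dot x=\Lambda|_{\eta=0}$ over a time $T-O(\delta)$, with $T=T(\theta)$ in (B). Over the time $T$, this flow is $x\mapsto\mu+\lambda x$.

Since $\delta$ is arbitrary, $\Pi\to f$ uniformly. The uniform bounds on all derivatives make the convergence smooth. ∎

Since $h'=(1-\chi\rho\sigma)/(1-\rho\sigma)$, the limit map has a turning point exactly when $\chi\rho>1$. In the variable $u=e^x$ it reads

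$$
u\mapsto e^\mu\Bigl[u\bigl(1-(\rho-1)u\bigr)^k\Bigr]^\lambda,\qquad k=\frac{(\chi-1)\rho}{\rho-1}.
$$

In regime (B) this is the Hassell map [7] when $\rho<1$. At $\rho=1$ it becomes the Ricker map $u\mapsto e^\mu ue^{-(\chi-1)u}$ [12]. For $\rho>1$ it is a generalized logistic map, and the logistic map itself if $k=1$.

### 4.2 The critical orbit

From now on $\rho>1$. In the coordinate $z=x+\log(\rho-1)$, the limit map is

$$
f(z)=\nu+\lambda\bigl(z+k\log(1-e^z)\bigr),\qquad z<0,\tag{9}
$$

with $\nu=\mu+(1-\lambda)\log(\rho-1)$. It satisfies $f''<0$ and $f'<\lambda$, and it tends to $-\infty$ at both ends of its domain. Its critical point is $z_0=-\log(1+k)$, and we write $z_1=f(z_0)$. Let $L$ and $R$ be the inverses of its left and right branches, both defined on $(-\infty,z_1]$.

**Lemma 4.** *Let $\lambda\in(0,1]$ be fixed, and let $\nu$ and $k>0$ depend smoothly on $\theta$. Suppose $z_1(\theta_0)=0$ and $z_1'(\theta_0)\ne0$. Then for $\theta$ near $\theta_0$ some iterate $f^q$ has a repelling fixed point $z_*(\theta)$, and there are parameters $\theta_1$ arbitrarily close to $\theta_0$ with the following property. There are points $s_1\ne z_*$ arbitrarily close to $z_*$, and multiples $m$ of $q$, such that $\Delta(s,\theta)=f^m(s)-z_*(\theta)$ satisfies*

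$$
\Delta=\Delta_s=0,\qquad \Delta_{ss}\ne0,\qquad \Delta_\theta\ne0\qquad\text{at }(s_1,\theta_1).\tag{10}
$$

*Proof.* Let $K\subset(-\infty,0)$ be a compact interval with $z_0(\theta_0)$ in its interior. For $z\in K$ and $\theta$ near $\theta_0$, put $\zeta_j=L^j(z)$ and $r_j=R(\zeta_j)$. Gradients below are taken in $(z,\theta)$.

On the left branch $f(\zeta)-\zeta\ge z_1-z_0\ge\kappa>0$. Together with $f'<\lambda$, this gives

$$
\zeta_j-\zeta_{j+1}\ge\kappa\lambda^{-j},\qquad |\zeta_j|\ge\kappa\sum_{l<j}\lambda^{-l}.
$$

For $j\ge1$, the slopes $f'(\zeta_j)=\lambda(1-O(e^{\zeta_j}))$ are bounded away from zero, and the error terms are summable. Also $\partial_\theta f(\zeta_j)=O(1)$. Differentiating $f(\zeta_{j+1})=\zeta_j$ therefore yields

$$
|\nabla\zeta_j|\le C\sum_{l\le j}\lambda^{-l}\le C'|\zeta_j|.
$$

From $f(r_j)=\zeta_j$ and (9) we get

$$
\log|r_j|=\frac{\zeta_j}{\lambda k}+O(1),\qquad \bigl|\nabla\log|r_j|\bigr|=O(|\zeta_j|).
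$$

Hence both $r_j$ and $\sqrt{|r_j|}$ tend to zero in $C^1$.

At $\theta_0$ the critical value is zero and the critical point is nondegenerate. So $L(-t^2)$ is a smooth function of $t\ge0$, equal to $z_0$ at $t=0$. It follows that $L\circ r_j\to z_0$ in $C^1(K)$ at this parameter.

Fix $j_0$ so large that $\Phi=L\circ r_{j_0}$ contracts $K$ into its interior. This remains true for $\theta$ near $\theta_0$. The map $\Phi$ is an inverse branch of $f^q$ with $q=j_0+2$. Its fixed point $z_*(\theta)<z_0$ is thus repelling for $f^q$.

For large $j$ with $q\mid j+2$, the equation

$$
z_1(\theta)=r_j(z_*(\theta),\theta)
$$

has a simple root $\theta_1$, which tends to $\theta_0$ as $j\to\infty$. Take $s_1=\Phi^l(z_0)$ with $l$ large, and $m=ql+j+2$. Near $s_1$, the map $f^m$ is a composition of three maps:

- the local diffeomorphism $f^{ql}$, which takes $s_1$ to $z_0$;
- the map $f$ at its quadratic critical point;
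- the local diffeomorphism $f^{j+1}$, which takes $r_j(z_*(\theta),\theta)$ to $z_*(\theta)$.

This gives the first three conditions in (10). The last follows because the root is simple. ∎

Both regimes contain families to which Lemma 4 applies. In (A), $k$ is constant and $z_1$ is affine in $\theta$ with slope $1-\lambda>0$, so any $\rho>1$ will do.

In (B) we have

$$
z_1=\mu-\Omega(k),\qquad \Omega(k)=(k+1)\log(k+1)-k\log k>0.
$$

Choose $\gamma$ so that $\rho$ is slightly larger than one at $\theta=0$, and then $\tau_0$ so that $z_1(0)=0$. The ratio $\mu'/\mu$ depends on neither choice. So $\mu'(0)=O(\Omega(k))=O(|\log(\rho-1)|)$ as $\rho\downarrow1$. On the other hand, $\rho'(0)=-\rho/(S_n(v_2)-n_*)$, which gives

$$
\frac{d\,\Omega(k)}{d\theta}\Big|_{\theta=0}=\frac{k\log(1+1/k)}{(\rho-1)(S_n(v_2)-n_*)}.
$$

This grows like $1/(\rho-1)$. Thus $z_1'(0)\neq0$ when $\rho$ is close enough to one.

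### 4.3 Homoclinic tangencies and coexistence with rest

A *strange attractor* is a compact invariant set that has a dense orbit with a positive Lyapunov exponent, and whose basin has nonempty interior. We use the following known result.

*Consider a smooth one-parameter family of surface diffeomorphisms that generically unfolds a quadratic homoclinic tangency of a periodic saddle. Suppose that its multipliers satisfy $|\lambda_s\lambda_u|<1$ and that $\log|\lambda_s|/\log|\lambda_u|$ is irrational. Then every neighborhood of the tangency parameter contains a set of positive measure with strange attractors* (Mora and Viana [9]). *It also contains an interval in which a residual set of parameters has infinitely many sinks* (Newhouse [10], Robinson [13]; see [11, Ch. 6]).

The irrationality assumption provides the smooth linearizing coordinates used in [9, 11]. The attractors lie near the orbits of the saddle and of the tangency, so the maps need only be defined there.

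**Theorem 3.** *Fix $c$ and $S_n$, and assume one of the following.*

*(A) The pair $(i_*,0)$ is oscillatory, and $\tau>0$ is given.*

*(B) The pair $(i_*,p_*)$ is oscillatory for some $p_*>0$, and the Morris-Lecar model ($p=0$) at $i_*$ has an equilibrium on its lower attracting branch.*

*Then one can choose $g_p$, $a_p$ and $b_p>0$, and in case (B) also $\tau$, such that for all sufficiently small $\varepsilon>0$ outside a countable set:*

1. *$\Pi_\varepsilon$ has a strange attractor for a set of currents $i$ of positive measure;*
2. *system (1) has infinitely many stable spiking cycles for a residual subset of some interval of currents.*

*For each $q\ge2$, another choice of these parameters and of $i$ gives a stable cycle with exactly $q$ spikes per minimal period, for all small $\varepsilon$.*

*For each choice, these attractors lie over a compact subset of $\mathcal D$ that does not depend on $\varepsilon$. In case (B) they coexist with a stable equilibrium on the lower branch.*

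*Proof.* **Tangency.** Choose a family to which Lemma 4 applies, with $\theta_1$ close to $0$ in case (B). Conditions (10) make $(s_1,\theta_1)$ a nondegenerate zero of $(\Delta,\Delta_s)$, and the orbits involved lie in a compact subset of $z<0$. By Theorem 2, the same conditions hold for $\Pi$ at a nearby point and parameter when $\eta$ is small. Fix such an $\eta$. This fixes the slow inward current.

Let $p^\circ$ be the resulting repelling fixed point of $\Pi^q$. Then $(p^\circ,0)$ is a hyperbolic fixed point of $\Pi_0^q$, with one multiplier equal to zero. Its local unstable manifold is a segment of $y=0$. After pulling $s_1$ back by the inverse branch if necessary, this segment contains $s_1$. Its local stable manifold is a level curve of $\Pi_0^q$, transverse to $y=0$.

Local invariant manifolds of a hyperbolic fixed point depend continuously on the map in the smooth topology, jointly with parameters, whether or not the map is invertible. This is used in the same way for perturbations of the quadratic family in [11, §6.3]. By Proposition 1, $\Pi_\varepsilon^q$ therefore has a saddle with local invariant manifolds $p=\pi^s(y)$ and $y=\pi^u(p)$.

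Evaluate $p-\pi^s(y)$ at the point $\Pi_\varepsilon^m(s,\pi^u(s))$. As a function of $(s,i)$, the result converges smoothly to $\Pi^m(s)-p^\circ$. For each small $\varepsilon$ it thus satisfies (10) at a locally unique point $(s(\varepsilon),i(\varepsilon))$. Since $\Pi_\varepsilon$ is a diffeomorphism onto its image, this is a quadratic homoclinic tangency, generically unfolded by $i$.

**Multipliers.** As $\varepsilon\to0$, we have $\lambda_s\to0$, while $\lambda_u$ has a finite limit of modulus greater than one. Hence $|\lambda_s\lambda_u|<1$ for small $\varepsilon$.

For $\varepsilon>0$, the return map and the local invariant manifolds are analytic in all variables and parameters. So $i(\varepsilon)$ is analytic, and so is $\log|\lambda_s|/\log|\lambda_u|$ evaluated at $i(\varepsilon)$. This ratio tends to $-\infty$ and is therefore not constant. It is rational for at most countably many $\varepsilon$. Claims 1 and 2 follow from the result quoted above.

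**Cycles with $q$ spikes.** Fix $k$ and $\lambda$ in (9), and vary $\nu$ so that $z_1$ runs through $(z_0,0)$. In (A) this is done by varying $\theta$. In (B) the required values of $\nu$ are positive, and are obtained by varying $\tau_0$ at $\theta=0$.

The quantity $f^2(z_0)-L^{q-2}(z_0)$ is positive when $z_1$ is close to $z_0$, and tends to $-\infty$ as $z_1\to0$. Where it vanishes, $z_0$ has minimal period $q$. This orbit is superstable. It persists as a sink for small $\eta$ by Theorem 2, and then for small $\varepsilon$ by Proposition 1.

All the attractors found consist of bounded complete orbits. By the linear equations for $n$ and $p$ in (1), they lie in the physical range $0<n<g_n$, $0<p<g_p$.

**Rest.** In case (B), equilibria solve $i=i_s(v)$, where

$$
i_s=c+(1+v)S_n-(1-v)S_p.
$$

At the Morris-Lecar equilibrium, $c+(1+v)S_n$ has derivative $G+(1+v)S_n'>0$. Near it $v<\bar v<v_2$, so $S_p\to0$ in $C^1$ as $\eta\to0$, even though $g_p$ is of order $1/\eta$. The equilibrium therefore persists for $i$ in a fixed neighborhood of $i_*$.

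The Jacobian of the reduced flow at this equilibrium has determinant $i_s'/(\tau G)>0$ and trace

$$
-1-\frac{(1+v)S_n'}{G}-\frac1\tau\left(1-\frac{(1-v)S_p'}{G}\right)<0.
$$

The branch is attracting, so the equilibrium is stable for small $\varepsilon$. ∎

Appendix B shows that the Morris-Lecar parameters of [1] satisfy both (A) and (B), at different applied currents.

## 5 Conclusions

In model (1), the sign of the slow feedback limits what the spiking state can be. With two negative feedback currents, relaxation spiking away from canards is tonic, although we do not claim that the cycle is unique. With positive feedback, the same equations can produce every period, strange attractors and infinitely many stable cycles. A canard-free relaxation cycle with several spikes per period that survives the singular limit is therefore evidence of slow positive feedback in this model.

The examples require a current that activates steeply near the peak, and their peak voltages vary only by $O(b_p)$. Coexistence with a resting state on the lower branch is proved only for large $\tau$. We leave open whether a low-threshold current like that of [1] can produce such attractors, and whether Theorem 1 has an analogue for three slow currents.

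## Appendix A. Passage through the folds

We prove Proposition 1. Uniform convergence to the singular trajectory through jump points is classical [8, 17]. By the Arzelà-Ascoli theorem, it is enough to bound each derivative of $\Pi_\varepsilon$ uniformly in $\varepsilon$. By compactness we may work near one trajectory. We treat a jump point on $F_l$; the case of $F_h$ follows by reversing $v$.

**Coordinates.** Write $Y=(n,p,i)$ and $\dot Y=g(v,Y)$. At the jump point $I_{vv}>0$ and $I_Y\,g>0$. Let $v=w(Y)$ solve $I_v=0$, and put

$$
s=v-w(Y),\qquad E=\varepsilon\dot s=I-\varepsilon w_Yg,\qquad Z=(p,i).
$$

Since $I_n\ne0$, these are local coordinates. We have $I_v=sA$ and $\varepsilon\dot E=I_vE+\varepsilon H$, where $A$ and $H$ take the positive values $A_0=I_{vv}$ and $H_0=I_Yg$ at the jump point. With $\omega=\varepsilon/E$ and $s$ as the independent variable,

$$
E'=sA+\omega H,\qquad Z'=\omega U.\tag{11}
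$$

The functions $A$, $H$ and $U$ are smooth in $(s,E,Z,\varepsilon)$. Take $\delta$ so small that $A$ and $H$ are within one percent of $A_0$ and $H_0$ on a $\delta$-neighborhood of the jump point.

**Entry.** Fenichel's theory [3] applies up to $s=-\delta$. There the orbit is exponentially close, with its derivatives of any fixed order, to an orbit on the slow manifold. On that manifold $E/\varepsilon$ is smooth up to $\varepsilon=0$, where it equals $H/(|s|A)$. So at $s=-\delta$ we have $\omega=\delta A/H+o(1)$. Moreover $\partial Z$ and $\partial E/E$ are bounded there, for every derivative $\partial$ with respect to the initial data and $i$.

**Bounds on the orbit.** The inequalities

$$
\omega\le\frac{2\delta A_0}{H_0}\quad(|s|\le\delta),\qquad \omega\ge\frac{3|s|A_0}{4H_0}\quad(-\delta\le s\le0)
$$

hold at entry. They are preserved, because $E'>0$ at equality in the first and $E'<0$ at equality in the second. Hence $E$ stays positive, $E$ and $Z$ vary by $O(\delta^2)$, and

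$$
sA+2\omega H\ge\kappa(|s|+\omega)\tag{12}
$$

with $\kappa>0$ independent of $\delta$ and $\varepsilon$.

**Bounds on derivatives.** We use induction on the order of $\partial$. Put $e=\partial E/E$ and $\zeta=\partial Z$, and suppose the corresponding quantities of lower order are bounded. Then $\partial\omega=\omega(-e+O(1))$, and differentiating (11) gives

$$
\begin{aligned}
Ee'&=-(sA+2\omega H)\,e+(|s|+\omega)\,O\bigl(1+|\zeta|+E|e|\bigr),\\
\zeta'&=\omega\,O\bigl(1+|\zeta|+|e|\bigr).
\end{aligned}
$$

The coefficient of $E|e|$ involves only first derivatives of $A$ and $H$. Since $E=O(\delta^2)$, inequality (12) absorbs this term when $\delta$ is small. Thus $|e|$ decreases whenever it exceeds $C(1+|\zeta|)$, and so

$$
|e(s)|\le C\Bigl(1+\sup_{s'\le s}|\zeta(s')|\Bigr).
$$

Gronwall's inequality now bounds $\zeta$, and therefore $e$, on $[-\delta,\delta]$.

**Exit.** At $s=\delta$, (11) gives $E\ge A_0\delta^2/3$. The passage from there to $v=\bar v$ is a regular perturbation of the layer flow. Composing the two halves of the return proves the proposition. ∎

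## Appendix B. Parameters

The Morris-Lecar parameters of [1] are $g_l=2$, $v_l=-0.8$, $(g_m,a_m,b_m)=(4.4,-0.19,0.18)$ and $(g_n,a_n,b_n)=(8,-0.16,0.29)$. They give $c(-1)=\psi(-1)<-0.4$ and $c(1)=3.6$, and the following values to two decimals.

| $v$ | $c$ | $c'$ | $\psi$ | $S_n$ |
|---|---|---|---|---|
| $-0.60$ | $0.33$ | $1.24$ | $-0.17$ | $0.37$ |
| $-0.45$ | $0.36$ | $-1.31$ | $1.08$ | $0.95$ |
| $-0.40$ | $0.26$ | $-3.13$ | $2.13$ | $1.28$ |
| $-0.10$ | $-2.14$ | $-5.36$ | $2.68$ | $4.82$ |
| $0$ | $-2.32$ | $1.21$ | $-3.54$ | $6.01$ |

At a fold, $\psi(v)=i+2p$ and $n=-c'(v)-p$.

For case (A), take $i_*=\psi(-0.45)$ and $p_*=0$. Then $w_l=-0.45$ and $\phi_l\approx1.31>S_n(w_l)$.

For case (B), take $i_*=0$ and $p_*=\psi(-0.4)/2$. Then $w_l=-0.4$ and $\phi_l\approx2.06>S_n(w_l)$.

In both cases (S) holds and $w_h\in(-0.1,0)$. On this interval $c>-2.7$ by convexity, so

$$
\phi_h<\frac{i_*+2.7+1.1p_*}{0.9}<4.4<S_n(w_h).
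$$

Both pairs are therefore oscillatory. Finally, $c+(1+v)S_n$ changes sign on $(-1,-0.6)$, where $\psi<0$. This gives the equilibrium on the lower branch at $i_*=0$ that case (B) requires.

## References

1. G. I. Cirillo and R. Sepulchre, *The geometry of rest-spike bistability*, arXiv:1904.12161.
2. B. Deng, *Food chain chaos due to junction-fold point*, Chaos 11 (2001).
3. N. Fenichel, *Geometric singular perturbation theory for ordinary differential equations*, J. Differential Equations 31 (1979).
4. A. Franci, G. Drion and R. Sepulchre, *Robust and tunable bursting requires slow positive feedback*, J. Neurophysiol. 119 (2018).
5. J. Guckenheimer and R. A. Oliva, *Chaos in the Hodgkin-Huxley model*, SIAM J. Appl. Dyn. Syst. 1 (2002).
6. J. Guckenheimer, M. Wechselberger and L.-S. Young, *Chaotic attractors of relaxation oscillators*, Nonlinearity 19 (2006).
7. M. P. Hassell, *Density-dependence in single-species populations*, J. Anim. Ecol. 44 (1975).
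8. E. F. Mishchenko and N. Kh. Rozov, *Differential Equations with Small Parameters and Relaxation Oscillations*, Plenum, 1980.
9. L. Mora and M. Viana, *Abundance of strange attractors*, Acta Math. 171 (1993).
10. S. Newhouse, *The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms*, Publ. Math. IHÉS 50 (1979).
11. J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*, Cambridge University Press, 1993.
12. W. E. Ricker, *Stock and recruitment*, J. Fish. Res. Board Can. 11 (1954).
13. C. Robinson, *Bifurcation to infinitely many sinks*, Comm. Math. Phys. 90 (1983).
14. J. E. Rubin, J. Signerska-Rynkowska, J. D. Touboul and A. Vidal, *Wild oscillations in a nonlinear neuron model with resets: (I) Bursting, spike adding and chaos*, arXiv:1611.02740.
15. J. Rubin and M. Wechselberger, *Giant squid-hidden canard: the 3D geometry of the Hodgkin-Huxley model*, Biol. Cybern. 97 (2007).
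16. H. L. Smith, *Monotone Dynamical Systems*, American Mathematical Society, 1995.
17. P. Szmolyan and M. Wechselberger, *Relaxation oscillations in $\mathbb R^3$*, J. Differential Equations 200 (2004).
18. D. Terman, *Chaotic spikes arising from a model of bursting in excitable membranes*, SIAM J. Appl. Math. 51 (1991).
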